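\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FIX}{\mathrm{FIX}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Unf}{\mathrm{Unf}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cX}{\mathcal{X}}
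\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde O}
\newcommand{\bm}{\bar m}

\title{Doubly Fair Dynamic Pricing with Continuous Prices:\\ Optimal Regret and Unfairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random pricing policy is \emph{doubly fair} if two groups of customers are offered the same average price and also pay the same average price. Xu, Qiao and Wang showed how to learn such a policy from finitely many prices whose acceptance rates are bounded below. They left open the cases of continuous prices and vanishing acceptance rates. We determine the minimax rates, up to logarithmic factors, for prices in $[0,1]$ and arbitrary valuation distributions. With no assumption on demand, one can achieve $\tO(T^{2/3})$ regret, zero procedural unfairness and $\tO(T^{2/3})$ substantive unfairness. This regret is optimal, and so is this unfairness at that regret. Under a non-degeneracy condition, which every instance satisfies with some constant, we find the whole tradeoff: the least unfairness compatible with regret $B$ is $\tilde\Theta(\sqrt T+T^{9/4}B^{-5/2})$. In particular, optimal regret costs $\tilde\Theta(T^{7/12})$ unfairness, and $\sqrt T$ unfairness costs $\tilde\Theta(T^{7/10})$ regret. Both algorithms run in polynomial time. With three groups and no assumption, regret or unfairness must be linear.
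\end{abstract}

\section{Introduction}

In the posted-price model of \citet{KL03}, a seller chooses prices in $[0,1]$, valuations follow an arbitrary unknown distribution, and the optimal regret is $\tilde\Theta(T^{2/3})$. We consider this model with two groups of customers.

\fbox{\parbox{0.96\textwidth}{Two-group pricing. For $t=1,2,\ldots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The seller selects a policy $\pi_t=(\pi_t^1,\pi_t^2)$, a pair of distributions on $[0,1]$.
\item A customer arrives from a random, observed group $e\in\{1,2\}$ with a hidden valuation $y_t$.
\item A price $p_t\sim\pi_t^e$ is offered.
\item The seller sees whether $p_t\le y_t$, and earns $p_t$ if so.
\end{enumerate}}}

\citet{XQW23} proposed two requirements on a policy. \emph{Procedural fairness} asks that the groups be offered the same price on average. \emph{Substantive fairness} asks that the buyers in the two groups pay the same price on average. They showed that random policies can meet both and still beat every fixed price. For $d$ given prices, each accepted with probability at least a constant $F_{\min}$, their algorithm has $\tO(d^{3/2}\sqrt T)$ regret and substantive unfairness.

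Their paper leaves open how to handle a continuum of prices, whether $F_{\min}$ can be removed, and how to avoid exponential computation. For the continuum it sketches a $T^{4/5}$ bound by discretization. Behind these questions is a basic one: \emph{how much unfairness does it take to learn an unrestricted demand curve?} The answer depends on the following effect.

\begin{example}\rm\label{ex:mix}
Group 1 accepts the prices $1/2$ and $1$ with probabilities $1$ and $1/2$. Group 2 accepts each with probability $1/2$. Either price, offered to everyone, is doubly fair. If a fair coin picks between them, the buyers in Group 1 pay $2/3$ on average and those in Group 2 pay $3/4$.
\end{example}

A learner with optimal regret must test about $T^{1/3}$ policies. Calibrating each one separately costs about $\sqrt{T\cdot T^{1/3}}=T^{2/3}$ unfairness. If they could all be mixed into one policy, a single calibration costing $\sqrt T$ would do, but Example~\ref{ex:mix} shows that mixing destroys fairness. We prove that about $T^{1/6}$ mixtures suffice, and that the resulting unfairness $\sqrt{T\cdot T^{1/6}}=T^{7/12}$ is the best possible.

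\paragraph{Summary of Results.} Our algorithms are procedurally fair in every round and run in polynomial time. Demand curves may have jumps and may vanish.
\begin{itemize}
\item With no assumption, regret and unfairness $\tO(T^{2/3})$ are achievable together (Theorem~\ref{thm:ofp}). Regret $B$ forces unfairness $\Omega(T/\sqrt B)$ (Theorem~\ref{thm:lbfree}), so this pair of rates is optimal.
\item For instances with a non-degenerate optimum (Assumption~\ref{ass}), the optimal unfairness at regret $B$ is $\tilde\Theta(\sqrt T+T^{9/4}B^{-5/2})$, for all $B$ from $T^{2/3}$ to a small multiple of $T$ (Theorems~\ref{thm:pfp} and~\ref{thm:lbfront}). Hence, unlike for a fixed finite price set, no algorithm attains the best regret and the best unfairness at once.
\item With three groups and no assumption, the problem is not learnable (Proposition~\ref{prop:three}).
\end{itemize}

\begin{center}
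\begin{tabular}{lcc}
\toprule
Instances & Regret & Optimal unfairness\\
\midrule
All & $\tO(T^{2/3})$ & $\tilde\Theta(T^{2/3})$\\
Assumption~\ref{ass} & $\tO(T^{2/3})$ & $\tilde\Theta(T^{7/12})$\\
Assumption~\ref{ass} & $\tO(T^{7/10})$ & $\tilde\Theta(T^{1/2})$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Technical Novelty.} There are three main new steps. First, we show that any list of nearly fair policies can be covered by $\tO(K)$ mixtures that each add only $O(K^{-2})$ unfairness. Second, we construct a market with a curve of optimal policies along which this quadratic loss cannot be avoided. The lower bound perturbs that market at two scales, one to force exploration and one to force unfairness. Third, we give a rounding scheme that uses fewer prices for a group that buys less often. This offsets the difficulty of estimating what such a group pays.

\section{Related Works}

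\paragraph{Dynamic Pricing} The $T^{2/3}$ rate for arbitrary valuations is due to \citet{KL03}. We use their lower bound and their idea of hiding a narrow bump in a flat revenue curve. \citet{XW26} obtain the same rate for contextual pricing with discontinuous demand. Neither paper has fairness constraints.

\paragraph{Fairness in Pricing} \citet{CEL22} compare several fairness notions when demand is known. Learning under price fairness is studied by \citet{CMW21}, by \citet{CLZZ21}, who obtain $\tO(T^{4/5})$ regret for nonparametric demand, and by \citet{LS25} for strategic buyers. \citet{CSW23} obtain $\tilde\Theta(T^{2/3})$ regret under utility fairness in a contextual model. These works do not constrain the average paid price. The closest work is \citet{XQW23}. From it we take the two fairness definitions and the method of exploring each price through the surviving policy that uses it most. It also gives an $\Omega(\sqrt T)$ unfairness bound for algorithms with $O(\sqrt T)$ regret on a finite price set. We know of no later published improvement for this problem.

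\paragraph{Learning with Unknown Constraints} Our first algorithm is optimistic about both rewards and constraints, as in \citet{AD14}. The second combines policy elimination \citep{D11} with stochastic approximation \citep{RM51}. The lower bounds use change of measure \citep{LS20} and Assouad's averaging argument \citep{T09}.

\section{Problem Setup}

\paragraph{Problem Description.} Customers are independent. Each belongs to group $e$ with a known constant probability $q_e>0$ and then has a nonnegative valuation with unknown demand curve $F_e(p)=\Pr[y\ge p]$. Thus $F_e$ is any nonincreasing, left-continuous function from $[0,1]$ to $[0,1]$ with $F_e(0)=1$. An \emph{instance} is a pair $(F_1,F_2)$. The horizon $T$ is known.

\paragraph{Key Quantities.} For a price distribution $\nu$, let
\[
m(\nu)=\int p\,d\nu,\qquad a_e(\nu)=\int F_e\,d\nu,\qquad r_e(\nu)=\int pF_e\,d\nu,\qquad s_e(\nu)=\frac{r_e(\nu)}{a_e(\nu)}.
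\]
These are the mean offered price, the acceptance rate, the revenue and the mean accepted price. Since $F_e$ is nonincreasing, Chebyshev's association inequality gives $s_e\le m$. We also use
\[
b_e(\nu)=\int(1-p)F_e\,d\nu=a_e-r_e,\qquad u_e(\nu)=r_e(\nu)-m(\nu)F_e(1).
\]
Here $u_e\ge0$ is the revenue from customers with valuation below the price cap. For a policy $\pi$, quantities with index $e$ are evaluated at $\pi^e$. We write $\delta_p$ for a point mass and call $(\delta_p,\delta_p)$ a \emph{fixed price}.

\begin{definition}[Revenue and Unfairness, \citealp{XQW23}]
The revenue, procedural unfairness and substantive unfairness of $\pi$ are
\[
R(\pi)=q_1r_1+q_2r_2,\qquad U(\pi)=|m(\pi^1)-m(\pi^2)|,\qquad S(\pi)=|s_1-s_2|.
\]
The policy is \emph{doubly fair} if $U(\pi)=S(\pi)=0$.
\end{definition}

If a group never buys, there are no payments to compare and we set $S=0$. Our lower bounds have strictly positive demand and do not use this convention. A signed form of $S$ is
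\[
\Phi(\pi)=r_1b_2-r_2b_1=r_1a_2-r_2a_1=a_1a_2(s_1-s_2).
\]
Let $\OPT$ and $\FIX$ be the suprema of $R$ over doubly fair policies and over fixed prices.

\begin{definition}[Regret and Cumulative Unfairness]
$\Reg_T=\E\sum_{t\le T}(\OPT-R(\pi_t))$ and $\Unf_T=\E\sum_{t\le T}S(\pi_t)$.
\end{definition}

\paragraph{Goal of Algorithm Design.} Throughout, an algorithm must have $U(\pi_t)=0$ in every round. We ask which pairs $(\Reg_T,\Unf_T)$ it can guarantee.

\paragraph{Technical Assumptions.} Our first algorithm needs none. For the second, call a policy \emph{$\gamma$-interior} if $u_e\ge\gamma$ and $b_e\ge\gamma$ for $e=1,2$. Such a policy earns something from each group's customers with valuation below the cap, and its mean accepted prices stay away from the cap.

\begin{assumption}[Non-degenerate Optimum]\label{ass}
For a given $\gamma\in(0,1)$, $\OPT$ is the supremum of $R$ over the doubly fair policies that are fixed prices or $\gamma$-interior.
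\end{assumption}

The assumption only quantifies a property that every instance has.

\begin{lemma}[Gain from Randomization]\label{lem:gain}
If $\pi$ is doubly fair, then $R(\pi)-\FIX\le\min\{u_1,u_2\}$. If also $a_1a_2>0$, then $R(\pi)-\FIX\le2\sqrt{1-s}$, where $s=s_1=s_2$. Consequently, Assumption~\ref{ass} holds for every $\gamma$ if $\OPT=\FIX$, and for $\gamma=(\OPT-\FIX)^3/32$ otherwise.
\end{lemma}

\section{Algorithms}

We present Optimistic Fair Pricing (OFP) for arbitrary instances and Pooled Fair Pricing (PFP) for instances satisfying Assumption~\ref{ass}. Their components are defined in Section~\ref{sec:comp}.

\begin{algorithm}[!htbp]
\caption{Optimistic Fair Pricing (OFP)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $q_1$, $q_2$. Set $\Delta=T^{-1/3}$ and $\Lambda=4\ln T$, and build the ranked grid $\cX$.
\FOR{$t=1,\ldots,T$}
\STATE For $x\in\cX$, let $N_e(x)$ be the number of past offers of $x$ to group $e$ and $\hat F_e(x)$ their acceptance frequency. If there were none, set $N_e(x)=1$ and $\hat F_e(x)=0$. Let
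\[
C_e(x)=\big\{y\in[0,1]:\ \big(\sqrt y-\hat F_e(x)^{1/2}\big)^2\le\Lambda/N_e(x)\big\}.
\]
\STATE Maximize $\sum_eq_e\sum_xx\,y_e(x)\pi^e(x)$ over admissible pairs $(\pi,y)$ with all $y_e(x)\in C_e(x)$. Play the maximizing policy.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{Pooled Fair Pricing (PFP)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $q_1$, $q_2$, $\gamma$, and a regret budget $B\ge T^{2/3}$.
\STATE Set $\Delta=\min\{B/T,T^{-3/10}\}$, $K=\lceil(T\Delta^4)^{-1/2}\rceil$, $d=\lceil160/(\gamma\Delta)\rceil$, $\eta=\gamma/4$, $\varepsilon_k=2^{-k}\eta^3/36$ and $n_k=\lceil300\ln T/(\varepsilon_k^2\min_eq_e)\rceil$. Build the candidate set $\cC_0$.
\FOR{epoch $k=0,1,\ldots$ while $\varepsilon_k\ge\Delta$}
\IF{$k=0$}
\STATE Play each fixed price $x\in\{0,1/d,\ldots,1\}$ for $n_0$ rounds.
\ELSE
\STATE For each group $e$ and grid price $x$, list one $\pi\in\cC_k$ that maximizes $\pi^e(x)$.
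\STATE Play each listed fixed price for $n_k$ rounds. Apply \textsc{Pool} to the other entries, using the estimates of epoch $k-1$.
\ENDIF
\STATE Let $\hat F_e(x)$ be the acceptance frequencies in this epoch ($0$ if there is no data). Hats denote quantities computed from $\hat F$.
\STATE If $k=0$, discard the candidates, other than fixed prices, with $\min_e\min\{\hat u_e,\hat b_e\}<2\eta$.
\STATE Discard the candidates with $|\hat\Phi|>5\varepsilon_k$. Among the rest, let $\cC_{k+1}$ consist of those whose $\hat R$ is within $12\varepsilon_k/\eta^2$ of the largest.
\ENDFOR
\STATE Play any survivor until time $T$: directly if it is a fixed price, and through \textsc{Balance} otherwise. (The algorithm stops whenever time $T$ is reached.)
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Components}\label{sec:comp}

\paragraph{Ranked Grid (OFP)} Let $J$ be the least power of two with $J\ge4\Delta^{-1}\ln(1/\Delta)$. Put $x_j=1-e^{-j\Delta}$ and $\cX=\{x_0,\ldots,x_J,1\}$. For $j\ge1$, the \emph{rank} $W(x_j)$ is the largest power of two dividing $j$. Also $W(0)=W(1)=J$. Then $\sum_xW(x)=O(J\log J)$.

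A policy $\pi$ on $\cX$ and demand values $y=(y_e(x))$ form an \emph{admissible pair} if $\pi$ is a fixed price, or if $U(\pi)=0$ and the following holds. There are a multiple $\sigma\in[0,1]$ of $\Delta$ and powers of two $\alpha_1,\alpha_2\in[\Delta/2,1]$ such that, for $e=1,2$,
\begin{gather}
\tilde a_e:=\sum_xy_e(x)\pi^e(x)\ge\alpha_e,\qquad\Big|\sum_x(x-\sigma)y_e(x)\pi^e(x)\Big|\le8\Delta\tilde a_e,\label{eq:adm1}\\
\pi^e(x)>0\ \Longrightarrow\ |x-\sigma|\le136\,\alpha_eW(x).\label{eq:adm2}
\end{gather}
By \eqref{eq:adm2}, a group that rarely buys sees a fine grid only near the target price $\sigma$, where errors in demand hardly affect fairness.

\paragraph{Candidates (PFP)} Take any two distributions on $\{0,1/d,\ldots,1\}$, each with at most four atoms whose masses are multiples of $1/d$. Mix the one having the larger mean with $\delta_0$ until the means agree. The resulting policies form $\cC_0$. They include all fixed grid prices.

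\paragraph{Balancing (PFP)} Let $\omega_m=(1-m)\delta_0+m\delta_1$. For a policy $\pi$ with common mean $m$ and $\theta\in[-1,1]$, put
\[
\pi_{[\theta]}=\big((1-\theta^+)\pi^1+\theta^+\omega_m,\ (1-\theta^-)\pi^2+\theta^-\omega_m\big),\qquad\theta^\pm=\max\{\pm\theta,0\}.
\]
This lowers one group's mean accepted price and keeps $U=0$. The routine $\textsc{Balance}(\pi)$ starts from $\theta_1=0$. At step $j$ it plays $\pi_{[\theta_j]}$ for two rounds. If these are a sale to Group 1 at price $p$ followed by a sale to Group 2 at price $p'$, it sets $G_j=(p-p')/(q_1q_2)$. Otherwise $G_j=0$. Then $\theta_{j+1}$ is the projection of $\theta_j+G_j/(\eta^2j)$ onto $[-1/2,1/2]$.

\paragraph{Pooling (PFP)} Give each entry of a list $\cL$ of policies the coordinates $s=\hat r_1/\hat a_1$ and $\rho=\hat a_2/\hat a_1$. (A zero denominator occurs only on a failure event; then use the value $0$.) \textsc{Pool} repeats these steps until $\cL$ is empty.
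\begin{enumerate}
\item Let $\ell=\lceil|\cL|/K\rceil$. Let $P^+$ be $\ell$ entries over which $s+\rho$ has the smallest range, and $P^-$ be $\ell$ entries over which $s-\rho$ has the smallest range. Let $\bar\pi^\pm$ be the uniform mixture of $P^\pm$.
\item Choose $\lambda\in[0,1]$ so that $\bar\pi=\lambda\bar\pi^++(1-\lambda)\bar\pi^-$ minimizes $|\hat\Phi(\bar\pi)|$.
\item Run $\textsc{Balance}(\bar\pi)$ for $2\ell n_k$ rounds. Remove $P^+$ from $\cL$ if $\lambda\ge1/2$, and remove $P^-$ otherwise.
\end{enumerate}

\subsection{Computational Cost}

For fixed $(\sigma,\alpha_1,\alpha_2)$, the maximization in OFP is a linear program in the variables $\pi^e(x)$ and $y_e(x)\pi^e(x)$. A round therefore needs $\tO(T^{1/3})$ linear programs, each with $\tO(T^{1/3})$ variables and constraints. PFP keeps at most $(d+1)^{14}$ candidates and revises them $O(\log T)$ times. \textsc{Pool} only sorts and solves quadratic equations. We have not tried to reduce these polynomials.

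\section{Regret and Unfairness Analysis}

Complete proofs are in Appendix~\ref{app}. The notation $\tO$ hides powers of $\log T$ and of $1/\min_eq_e$. For PFP it also hides powers of $1/\gamma$.

\subsection{Regret and Unfairness Upper Bounds}

\begin{theorem}[Arbitrary Instances]\label{thm:ofp}
Uniformly over all instances, OFP has zero procedural unfairness, $\Reg_T\le\tO(T^{2/3})$ and $\Unf_T\le\tO(T^{2/3})$.
\end{theorem}

\begin{proof}[Proof sketch]
Every doubly fair policy can be rounded to an admissible one at a revenue cost of $O(\Delta)$. Under \eqref{eq:adm2}, the squared error in a mean accepted price is controlled by $\sum_x\pi^e(x)W(x)/N_e(x)$, however small the acceptance rate is. These terms sum to $\tO(1/\Delta)$ over time.
\end{proof}

\begin{theorem}[Regret--Unfairness Tradeoff]\label{thm:pfp}
Under Assumption~\ref{ass}, for every $B\ge T^{2/3}$, PFP has zero procedural unfairness and
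\[
\Reg_T\le\tO(B),\qquad\Unf_T\le\tO\big(\sqrt T+T^{9/4}B^{-5/2}\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Exploration takes $\tO(\Delta^{-3})$ rounds, divided among $\tO(K)$ mixtures. Making a mixture fair costs an extra $O(K^{-2})$ revenue per round, which totals $\tO(T\Delta)$ by the choice of $K$. Balancing one mixture for $n$ rounds costs $O(\sqrt n)$ unfairness, which totals $\tO(\sqrt{K\Delta^{-3}}+\sqrt T)$.
\end{proof}

\begin{remark}\rm
The seller need not know $\gamma$. By Lemma~\ref{lem:gain}, PFP with $\gamma=1/\ln T$ and $B=T^{2/3}$ has $\tO(T^{2/3})$ regret and $\tO(T^{7/12})$ unfairness on \emph{every} fixed instance, once $T$ exceeds a threshold that depends on the instance.
\end{remark}

\subsection{Regret Lower Bound}

\citet{KL03} prove that, for each $T$ and each posted-price algorithm, some valuation distribution on $[0,1]$ gives expected regret $\Omega(T^{2/3})$ against the best price. Give this distribution to both groups. Then $\OPT=\FIX$, so Assumption~\ref{ass} holds. The regret $T^{2/3}$ is therefore optimal in both theorems above.

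\subsection{Unfairness Lower Bounds}

In this subsection $q_1=q_2=1/2$, $T$ is sufficiently large, and $c>0$ is an absolute constant.

\begin{theorem}[Arbitrary Instances]\label{thm:lbfree}
Let $1\le B\le cT$. An algorithm with $\Reg_T\le B$ on all instances with positive demand has $\Unf_T\ge cT/\sqrt B$ on one of them. This remains true if only the prices $\{0,\frac13,\frac23,1\}$ are allowed.
\end{theorem}

At $B=\tO(T^{2/3})$ this matches Theorem~\ref{thm:ofp}, and it shows that Theorem~\ref{thm:pfp} must depend on $\gamma$. It also answers the question of \citet{XQW23} on removing $F_{\min}$, in the minimax sense and with a zero price allowed: positive demand alone does not give uniform $\sqrt T$ bounds, even for four prices.

\begin{theorem}[Optimality of the Tradeoff]\label{thm:lbfront}
Consider the instances that satisfy Assumption~\ref{ass} with $\gamma=10^{-4}$ and have $F_1(1),F_2(1)\ge1/100$. Let $T^{2/3}\le B\le cT$. An algorithm with $\Reg_T\le B$ on all these instances has, on one of them,
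\[
\Unf_T\ge c\big(\sqrt T+T^{9/4}B^{-5/2}\big).
\]
\end{theorem}

Thus the exponent $7/12$ is forced even when acceptance rates are bounded below. With $\Delta\asymp B/T$, the proof establishes three facts.
\begin{itemize}
\item The algorithm must make about $\Delta^{-2}$ offers in each of about $1/\Delta$ price cells.
\item In most of these rounds, the cells being explored must lie in a window of width $h\asymp\sqrt T\Delta^2$. Wider mixtures lose too much revenue.
\item Each of the $1/h$ windows hides an independent perturbation of demand, which costs about $\sqrt{h\Delta^{-3}}$ unfairness.
\end{itemize}

\section{Discussion}

\paragraph{More than Two Groups.} With two groups, a group that rarely buys makes a fixed price almost optimal (Lemma~\ref{lem:gain}). With three groups this fails, and Theorem~\ref{thm:ofp} has no analogue. Define $U$ and $S$ by the largest pairwise difference.

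\begin{proposition}\label{prop:three}
With three equally likely groups, every algorithm has $\max\{\Reg_T,\Unf_T\}=\Omega(T)$ on some instance with positive demand.
\end{proposition}

\paragraph{Open Problems.} We do not know the exact tradeoff for three or more groups under a non-degeneracy condition. For two groups without Assumption~\ref{ass}, we have matched the bound $T/\sqrt B$ only at the optimal regret $B=\tilde\Theta(T^{2/3})$.

\section{Conclusion}

Doubly fair pricing can be learned in polynomial time over continuous prices and arbitrary valuations, at the same regret rate as unconstrained pricing. The substantive unfairness needed for that rate is $\tilde\Theta(T^{2/3})$ over all instances and $\tilde\Theta(T^{7/12})$ over non-degenerate ones. In the latter case it falls to $\tilde\Theta(\sqrt T)$ when the regret budget reaches $T^{7/10}$.

\appendix
\section{Proof Details}\label{app}

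We use two standard tools \citep[Chapters 10, 14 and 15]{LS20}. Write $\kl$ for the Bernoulli relative entropy. It satisfies $(\sqrt x-\sqrt y)^2\le\kl(x,y)\le(x-y)^2/(y(1-y))$.

\emph{Chernoff's bound.} The mean $\hat F$ of $n$ independent Bernoulli$(F)$ variables satisfies $\Pr[n\,\kl(\hat F,F)>\Lambda]\le2e^{-\Lambda}$.

\emph{Change of measure.} Let $\tau\le T$ be a stopping time for the sequence of policies. Let $P,P'$ be the laws of $(\pi_1,\ldots,\pi_\tau)$ under instances $F,F'$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:kl}
2\,\TV(P,P')^2\le\E_P\sum_{t<\tau}\sum_eq_e\int\kl(F_e,F'_e)\,d\pi_t^e.
\end{equation}
If $A,A'\ge0$ and $Z\in[0,n]$ are functions of that sequence with $A+A'\ge Z$, then integrating against $\min\{P,P'\}$ gives
\begin{equation}\label{eq:two}
\E_PA+\E_{P'}A'\ge\E_PZ-n\,\TV(P,P').
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gain}}

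Since $m(\pi^1)=m(\pi^2)$ and $F_1(1)\le F_1(p)$,
\[
R(\pi)=q_1u_1+\int p\big(q_1F_1(1)+q_2F_2(p)\big)\,d\pi^2\le u_1+\FIX.
\]
The bound by $u_2$ is symmetric. Let $t=\sqrt{1-s}$. By Markov's inequality, at most a fraction $t$ of each group's sales occur below the price $1-t$. Hence $F_e(1-t)\ge(1-t)a_e$, and $\FIX\ge(1-t)^2R(\pi)\ge R(\pi)-2t$.

Finally, let $\Gamma=\OPT-\FIX>0$ and $R(\pi)\ge\FIX+\Gamma/2$. Then $a_e\ge u_e\ge\Gamma/2$ and $1-s\ge\Gamma^2/16$, so $b_e=a_e(1-s)\ge\Gamma^3/32$. \qed

\subsection{Proof of Theorem~\ref{thm:ofp}}

We may assume $\Delta\le1/12$. Consecutive points of $\cX$ are at most $\Delta$ apart, and $1-x_J\le\Delta^4$.

\begin{lemma}[Rounding]\label{lem:round}
For every doubly fair $\pi$ there is a policy $\pi'$ on $\cX$ such that $(\pi',F)$ is admissible and $R(\pi')\ge R(\pi)-10\Delta$.
\end{lemma}

\begin{proof}
If $\min_er_e\le6\Delta$, or if the common mean accepted price $s$ has $1-s\le\Delta^2$, then $\FIX\ge R(\pi)-6\Delta$ by Lemma~\ref{lem:gain}. Rounding a fixed price down to $\cX$ loses at most $\Delta$, and we are done. So assume that $a_e>6\Delta$ for both groups and $1-s>\Delta^2$. Then $1-m\ge b_e\ge\Delta^3$. Fix a group, drop its index, and put $h=\Delta/a<1/6$.

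\emph{Step 1: coarse rounding that preserves $m$ and $s$.} Call $p$ \emph{far} if $p\le x_J$ and $|p-s|\ge4a$. For a far $p$, let $w$ be the largest power of two with $w\le|p-s|/(4a)$. Then $1\le w\le J$. Let $p^-\le p\le p^+$ be consecutive points of $\{x_j:w\text{ divides }j\}$. We have
\[
|p^\pm-p|\le(e^{w\Delta}-1)(1-p)\le\tfrac12h|p-s|(1-p).
\]
Therefore
\begin{equation}\label{eq:far}
\Big|\frac{p-s}{p^\pm-s}-1\Big|\le h(1-p),\qquad|p^\pm-s|\le2|p-s|\le16aW(p^\pm).
\end{equation}
By monotonicity, $F(p)=\lambda F(p^-)+(1-\lambda)F(p^+)$ for some $\lambda\in[0,1]$. Replace each unit of mass at $p$ by mass $\lambda\frac{p-s}{p^--s}$ at $p^-$ and mass $(1-\lambda)\frac{p-s}{p^+-s}$ at $p^+$. Leave the prices that are not far unchanged. The resulting measure $\nu$ has total mass $M\le1+h(1-m)$, and
\[
\int(p-s)\,d\nu=m-s,\qquad\int(p-s)F\,d\nu=0,\qquad\int F\,d\nu\ge(1-h)a.
\]
We turn $\nu$ into a probability distribution with mean $m$, mean accepted price $s$, and acceptance rate at least $(1-3h)a=a-3\Delta$.

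If $M\le1$, add mass $1-M$ at $s$. If $M>1$, the distribution $\nu/M$ has mean accepted price $s$. Its mean is $s+(m-s)/M$, which lies in $[m-h(1-m),m]$. Mixing in $\delta_1$ with weight at most $h$ restores the mean $m$. The mean accepted price is now at least $s$, and the value of $b$ is at least $\frac{(1-h)^2}{1+h}a(1-s)\ge(1-3h)a(1-s)$.

Among distributions with mean $m$, $\omega_m$ has the smallest $r$, namely $mF(1)$, and the largest $b$, namely $1-m$. Comparing with the original distribution shows that its mean accepted price is at most $s$. So we can mix in $\omega_m$ until the mean accepted price equals $s$, and $b$ does not decrease. The acceptance rate $b/(1-s)$ is then at least $(1-3h)a$, as required.

\emph{Step 2: fine rounding.} Move each price $p\notin\cX$ at random to one of its two neighbors in $\cX$, with probabilities that preserve $F(p)$ in expectation. The acceptance rate is unchanged. The revenue and the mean accepted price change by at most $\Delta$. The mean changes by at most $2\Delta(1-m)+\Delta^4\le3\Delta(1-m)$.

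After doing this for both groups, equalize the means by mixing $\delta_1$ into the distribution with the smaller mean. The weight needed is at most $1-\frac{1-3\Delta}{1+3\Delta}\le6\Delta$. As $F(1)$ is at most the acceptance rate, the new mass accounts for at most a fraction $6\Delta$ of sales. So the mean accepted price moves by at most $6\Delta$.

\emph{Step 3: admissibility.} Each group has lost at most $3\Delta+\Delta+6\Delta$ in revenue and has acceptance rate at least $a/4$. Choose $\sigma$ with $|\sigma-s|\le\Delta$ and a power of two $\alpha\in(a/8,a/4]$. Then $\alpha\ge\Delta/2$ and \eqref{eq:adm1} holds. Every support point $x$ satisfies \eqref{eq:far}, or has $|x-s|\le4a+\Delta$, or lies in $\{0,x_J,1\}$ and has $aW(x)=aJ\ge1$. In each case $|x-\sigma|\le17aW(x)\le136\alpha W(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ofp}]
Apply Chernoff's bound with a union bound over groups, prices and sample sizes. With probability $1-O(1/T)$, $F_e(x)\in C_e(x)$ always holds. The complementary event contributes $O(1)$, so we work on this event. Define
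\[
E_t^e=4\Lambda\sum_x\pi_t^e(x)\frac{W(x)}{N_e(x)},
\]
with the counts of round $t$. The pair $(e,x)$ is sampled in round $t$ with conditional probability $q_e\pi_t^e(x)$. Summing a harmonic series gives
\begin{equation}\label{eq:width}
\E\sum_tE_t^e\le\frac{4\Lambda(2+\ln T)}{q_e}\sum_xW(x)=\tO(1/\Delta).
\end{equation}
Let $y$ be the optimistic demand of round $t$, let $\zeta_e=\sqrt{y_e}-\sqrt{F_e}$, and let $\|\cdot\|$ be the norm of $L^2(\pi_t^e)$. Then $\zeta_e(x)^2\le4\Lambda/N_e(x)$, so $\|\zeta_e\|^2\le E_t^e$. By Lemma~\ref{lem:round}, the optimistic value is at least $\OPT-10\Delta$. Since $|y_e-F_e|\le2|\zeta_e|$,
\begin{equation}\label{eq:ofpreg}
\OPT-R(\pi_t)\le10\Delta+2\sum_e\sqrt{E_t^e}.
\end{equation}
A fixed price has $S=0$. For any other policy, \eqref{eq:adm2} and $|x-\sigma|\le1$ give $\|(p-\sigma)\zeta_e\|^2\le136\alpha_eE_t^e$. Suppose $E_t^e\le\alpha_e/4$. The triangle inequality gives $\sqrt{a_e}\ge\sqrt{\tilde a_e}-\|\zeta_e\|\ge\sqrt{\tilde a_e}/2$, so $\alpha_e\le\tilde a_e\le4a_e$. By \eqref{eq:adm1} and Cauchy--Schwarz,
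\[
|s_e-\sigma|\le\frac{8\Delta\tilde a_e+\|(p-\sigma)\zeta_e\|(\sqrt{\tilde a_e}+\sqrt{a_e})}{a_e}\le32\Delta+70\sqrt{E_t^e}.
\]
If instead $E_t^e>\alpha_e/4\ge\Delta/8$ for some $e$, then $S\le1\le8E_t^e/\Delta$. In all cases,
\begin{equation}\label{eq:ofpunf}
S(\pi_t)\le\sum_e\big(32\Delta+70\sqrt{E_t^e}+8E_t^e/\Delta\big).
\end{equation}
Sum \eqref{eq:ofpreg} and \eqref{eq:ofpunf} using \eqref{eq:width} and Cauchy--Schwarz. Both totals are at most $\tO(T\Delta+\sqrt{T/\Delta}+\Delta^{-2})=\tO(T^{2/3})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pfp}}

We have $\Delta\le T^{-3/10}$ and $K\ge T^{1/10}$. We may therefore assume $\Delta\le\varepsilon_0$ and $(\eta K)^{-2}\le\eta^2/4$, since otherwise $T$ is bounded by a polynomial in $1/\gamma$. In this subsection, $O(\cdot)$ hides polynomial factors in $1/\gamma$ and $1/\min_eq_e$. Mixing preserves both procedural fairness and the property of being $\eta$-interior.

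\begin{lemma}[Balancing]\label{lem:bal}
Let $\pi$ be $\eta$-interior, with $U(\pi)=0$ and $|\Phi(\pi)|\le\eta^2/2$.
\begin{enumerate}
\item[(a)] $R(\pi)\le\OPT+|\Phi(\pi)|/\eta^2$.
\item[(b)] Over $n$ rounds, $\textsc{Balance}(\pi)$ has expected unfairness $O(\sqrt n)$ and expected regret at most $n(\OPT-R(\pi)+|\Phi(\pi)|/\eta^2)+O(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(\theta)=\Phi(\pi_{[\theta]})$. For $\theta\ge0$,
\[
\phi(\theta)=(r_1-\theta u_1)b_2-r_2\big(b_1+\theta(1-m-b_1)\big).
\]
The slope is $-u_1b_2-r_2(1-m-b_1)\in[-1,-\eta^2]$. By symmetry, the slope on $[-1,0]$ lies in the same interval. So $\phi$ has a root $\theta_*$ with $|\theta_*|\le|\Phi(\pi)|/\eta^2\le1/2$. The policy $\pi_{[\theta_*]}$ is doubly fair, and $R(\pi_{[\theta]})\ge R(\pi)-|\theta|$ for all $\theta$. This proves (a).

For (b), note that $\E[G_j\mid\theta_j]=\phi(\theta_j)$ and $(\theta-\theta_*)\phi(\theta)\le-\eta^2(\theta-\theta_*)^2$. Let $v_j=\E(\theta_j-\theta_*)^2$ and $M=(q_1q_2\eta^2)^{-2}$. Projection does not increase the distance to $\theta_*$, so
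\[
v_{j+1}\le(1-2/j)v_j+M/j^2.
\]
Thus $v_1,v_2\le M$, and induction gives $v_j\le2M/j$. Every $\pi_{[\theta]}$ has $a_e\ge b_e\ge\eta$, so $S(\pi_{[\theta]})\le|\theta-\theta_*|/\eta^2$. Both claims now follow from $\sum_{j\le n}\sqrt{v_j}=O(\sqrt n)$.
\end{proof}

\begin{lemma}[Pooling]\label{lem:pool}
Suppose every entry of a nonempty list $\cL$ has $\hat a_1\ge\eta$ and $|\hat\Phi|\le\delta$. Then \textsc{Pool} produces at most $1+K\ln|\cL|$ mixtures and runs for $2|\cL|n_k$ rounds. Each mixture satisfies
\[
|\hat\Phi(\bar\pi)|\le\kappa:=\delta/\eta+(\eta K)^{-2}.
\]
\end{lemma}

\begin{proof}
Each iteration removes at least a $1/K$ fraction of the list and spends $2n_k$ rounds per removed entry. This gives the two counts.

For the last claim we omit hats. Entry $j$ has $r_{1j}=s_ja_{1j}$, $a_{2j}=\rho_ja_{1j}$ and $r_{2j}=s_j\rho_ja_{1j}-\Phi_j/a_{1j}$. For a mixture with weights $w_j$, let $\bar a=\sum_jw_ja_{1j}\le1$. Substituting in $\Phi=r_1a_2-r_2a_1$ gives
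\[
\Phi\Big(\sum_jw_j\pi_j\Big)=-\bar a^2\,\Cov(s,\rho)+\bar a\sum_jw_j\frac{\Phi_j}{a_{1j}},
\]
where the covariance uses the weights $w_ja_{1j}/\bar a$. The last term is at most $\delta/\eta$ in absolute value. Moreover,
\[
4\,\Cov(s,\rho)=\Var(s+\rho)-\Var(s-\rho).
\]
Each of $s+\rho$ and $s-\rho$ ranges over an interval of length at most $2/\eta$. By the pigeonhole principle, $s\pm\rho$ has range at most $2/(\eta K)$ on $P^\pm$. Hence $\Cov(s,\rho)\le(\eta K)^{-2}$ for any weights on $P^+$, and $\Cov(s,\rho)\ge-(\eta K)^{-2}$ for any weights on $P^-$. It follows that $\Phi(\bar\pi^+)\ge-\kappa$ and $\Phi(\bar\pi^-)\le\kappa$. By continuity, some point of the segment from $\bar\pi^+$ to $\bar\pi^-$ has $|\Phi|\le\kappa$.
\end{proof}

\begin{lemma}[A Good Candidate]\label{lem:cand}
Some $\pi^\circ\in\cC_0$ has $R(\pi^\circ)\ge\OPT-\Delta$ and $|\Phi(\pi^\circ)|\le\Delta$, and is a fixed price or $3\eta$-interior.
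\end{lemma}

\begin{proof}
Take a policy as in Assumption~\ref{ass} with revenue at least $\OPT-\Delta/2$. If it is a fixed price, round it down. Otherwise, treat each group as follows.

Round each price at random to its two grid neighbors so as to preserve $F_e(p)$ in expectation. This changes each of $m,r_e,b_e$ by at most $1/d$. By Carath\'eodory's theorem, a distribution on four grid points has the same triple $(m,r_e,b_e)$. Rounding its masses changes each coordinate by at most $3/d$.

The two means now differ by at most $8/d$ and are at least $\gamma/2$. Equalizing them takes weight at most $16/(\gamma d)$ on $\delta_0$. In total, each coordinate moves by at most $20/(\gamma d)\le\Delta/8$. So $R$ moves by at most $\Delta/8$, $u_e$ by at most $\Delta/4$, and $\Phi$ by at most $\Delta/2$.
\end{proof}

Call epoch $k$ \emph{accurate} if $|\hat r_e-r_e|\le\varepsilon_k$ and $|\hat b_e-b_e|\le\varepsilon_k$ for both groups and all $\pi\in\cC_k$. These bounds pass to mixtures, and they imply $|\hat R-R|\le\varepsilon_k$ and $|\hat\Phi-\Phi|\le4\varepsilon_k$.

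\begin{lemma}[Elimination]\label{lem:elim}
With probability $1-O(1/T)$, all completed epochs are accurate. If epochs $0,\ldots,k$ are accurate, then $\pi^\circ\in\cC_{k+1}$, and every $\pi\in\cC_{k+1}$ is a fixed price or $\eta$-interior, with
\[
|\Phi(\pi)|\le9\varepsilon_k,\qquad R(\pi)\ge\OPT-15\varepsilon_k/\eta^2.
\]
\end{lemma}

\begin{proof}
Condition on the history before epoch $k$. Fix $(e,x)$ and let $\mu=\max_{\pi\in\cC_k}\pi^e(x)$. Candidates have at most five atoms per group, so it suffices to show $\mu|\hat F_e(x)-F_e(x)|\le\varepsilon_k/5$. This is trivial if $\mu\le\varepsilon_k/5$, so assume otherwise.

If the entry listed for $(e,x)$ is pooled, it has weight at least $1/(2\ell)$ in the mixture that removes it. \textsc{Balance} retains at least half of this weight. So in each of $2\ell n_k$ rounds, $(e,x)$ is sampled with conditional probability at least $q_e\mu/(4\ell)$. If the entry is a fixed price, or if $k=0$, it is sampled with probability $q_e$ in each of $n_k$ rounds.

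In both cases, the sample size $N$ stochastically dominates a binomial variable with mean at least $q_e\mu n_k/2\ge60\ln T$. Hence $N\ge q_e\mu n_k/4$ except with probability $T^{-4}$. By Hoeffding's inequality and a union bound over sample sizes, $|\hat F_e(x)-F_e(x)|\le\sqrt{3\ln T/N}$ except with probability $2T^{-5}$. Then
\[
\mu|\hat F_e(x)-F_e(x)|\le\sqrt{12\ln T/(q_en_k)}\le\varepsilon_k/5.
\]
A union bound over $(k,e,x)$ proves the first claim.

In an accurate epoch $0$ we have $|\hat u_e-u_e|\le2\varepsilon_0\le\eta$, because $F_e(1)=r_e(\delta_1)$. So $\pi^\circ$ passes the interior test, and every candidate that passes is a fixed price or $\eta$-interior.

Suppose inductively that $\pi^\circ\in\cC_k$. It passes the fairness test, since $|\hat\Phi(\pi^\circ)|\le\Delta+4\varepsilon_k\le5\varepsilon_k$. Every candidate that passes has $|\Phi|\le9\varepsilon_k$, so $\hat R\le\OPT+9\varepsilon_k/\eta^2+\varepsilon_k$ by Lemma~\ref{lem:bal}(a). As $\hat R(\pi^\circ)\ge\OPT-2\varepsilon_k$, the candidate $\pi^\circ$ survives. Every survivor has $R\ge\hat R(\pi^\circ)-12\varepsilon_k/\eta^2-\varepsilon_k\ge\OPT-15\varepsilon_k/\eta^2$.
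\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pfp}]
Every policy played has $U=0$. The rounds that follow an inaccurate epoch contribute $O(1)$ in expectation. Epoch $0$ has regret $\tO(1/\Delta)$ and no unfairness.

Condition on a history in which epochs $0,\ldots,k-1$ are accurate. The entries pooled in epoch $k$ have $\hat a_1\ge2\eta-2\varepsilon_{k-1}\ge\eta$ and $|\hat\Phi|\le5\varepsilon_{k-1}$. By Lemmas~\ref{lem:pool} and~\ref{lem:elim}, each mixture is $\eta$-interior, has revenue at least $\OPT-O(\varepsilon_k)$, and satisfies
\[
|\Phi(\bar\pi)|\le9\varepsilon_{k-1}/\eta+(\eta K)^{-2}\le\eta^2/2.
\]
So Lemma~\ref{lem:bal}(b) applies. The listed fixed prices are fair and have regret $O(\varepsilon_k)$ per round. The epoch has $L_k=\tO(\Delta^{-1}\varepsilon_k^{-2})$ rounds and $\tO(K)$ mixtures. By Cauchy--Schwarz, its expected unfairness is $\tO(\sqrt{KL_k})$, and its expected regret is at most $\tO(L_k(\varepsilon_k+K^{-2})+\sqrt{KL_k})$.

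The last epoch has $\varepsilon_k<2\Delta$, so the final stage adds regret $O(T\Delta+\sqrt T)$ and unfairness $O(\sqrt T)$. Summing over epochs,
\[
\Unf_T\le\tO\big(\sqrt{K\Delta^{-3}}+\sqrt T\big),\qquad
\Reg_T\le\tO\big(\Delta^{-2}+\Delta^{-3}K^{-2}+T\Delta+\sqrt{K\Delta^{-3}}\big).
\]
Now $\Delta^{-2}\le T\Delta$, $\Delta^{-3}K^{-2}\le T\Delta\le B$, and $\sqrt{K\Delta^{-3}}=O(T^{-1/4}\Delta^{-5/2})$. Finally,
\[
T^{-1/4}\Delta^{-5/2}=\max\{\sqrt T,\ T^{9/4}B^{-5/2}\}\le T^{7/12}\le B.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lbfree} and Proposition~\ref{prop:three}}

Let $F_1=1$ on $[0,\frac13]$ and $F_1=\frac13$ on $(\frac13,1]$. For $0<\beta\le1/2$, let $F_2=\beta G$ on $(0,1]$, where $G=1$ on $(0,\frac23]$ and $G=\frac13$ on $(\frac23,1]$. For a policy with $U=0$, put
\[
X=\int_{p>0}pG\,d\pi^2,\qquad Y=\int_{p>0}G\,d\pi^2,\qquad D(\pi)=\big(\tfrac13-r_1\big)+\big(\tfrac23-X\big).
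\]
Both summands of $D$ are nonnegative, and neither depends on $\beta$.

\emph{Regret controls $D$.} Give Group 2 the distribution $w\delta_0+(1-w)\delta_{2/3}$. Give Group 1 the distribution on $\{\frac13,1\}$ with the same mean. At $w=0$ we have $s_1=\frac12<s_2$, and at $w=\beta$ we have $s_2\le\frac13\le s_1$. So some $w\le\beta$ gives a doubly fair policy, and $2\,\OPT\ge\frac13+\beta(\frac23-\beta)$. Consequently,
\begin{equation}\label{eq:D}
\OPT-R(\pi)\ge\tfrac\beta2\big(D(\pi)-\beta\big).
\end{equation}

\emph{Small $D$ determines the policy.} The function $\frac23-pG(p)$ is small only at or just below $\frac23$. So as $D\to0$, we get $m\to\frac23$, $X\to\frac23$ and $Y\to1$. The function $\frac13-pF_1(p)$ is small only at or just below $\frac13$ and $1$. The mean forces the mass near each of these points to tend to $\frac12$, so $s_1\to\frac12$. Fix an absolute constant $d_0\in(0,1)$ such that $D\le d_0$ implies
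\[
m\ge0.65,\qquad|s_1-\tfrac12|\le0.01,\qquad Y/X\le1.55.
\]

\emph{Such policies are sensitive to $\beta$.} Let $s_2^\beta$ be the mean accepted price of Group 2 under the parameter $\beta$. Since $F_2(0)=1$,
\[
\frac1{s_2^\beta}=\frac YX+\frac{\pi^2(\{0\})}{\beta X}.
\]
We claim that if $D\le d_0$ and $\beta'=(1+\xi)\beta$ with $0<\xi\le1$, then
\begin{equation}\label{eq:sens}
|s_2^\beta-s_1|+|s_2^{\beta'}-s_1|\ge\xi/100.
\end{equation}
This is clear unless $s_2^\beta\in[0.44,0.56]$. In that case, the second summand of $1/s_2^\beta$ is at least $0.2$. Passing to $\beta'$ lowers it by at least $0.1\xi$, so $s_2$ rises by at least $0.1\xi\cdot0.44^2\ge\xi/100$.

\begin{proof}[Proof of Theorem~\ref{thm:lbfree}]
Take $\beta=8B/(d_0T)$, which is at most $d_0/4$ when $c$ is small. By \eqref{eq:D}, $\E_\beta\sum_tD(\pi_t)\le d_0T/2$. So the expected number of rounds with $D\le d_0$ is at least $T/2$.

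Take $\xi=1/(8\sqrt{\beta T})$. The right side of \eqref{eq:kl} is at most $2\beta\xi^2T=1/32$, so $\TV\le1/8$. By \eqref{eq:two} and \eqref{eq:sens}, the values of $\Unf_T$ under $\beta$ and $\beta'$ sum to at least $\frac\xi{100}\cdot\frac{3T}8=\Omega(T/\sqrt B)$. The comparison policy uses only $\{0,\frac13,\frac23,1\}$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Keep Groups 1 and 2 with $\beta=d_0/4$. Let $F_3=\beta_3$ on $(0,1]$, with $\beta_3\in\{T^{-2},2T^{-2}\}$. The doubly fair policy above has $\frac13\le s\le m\le\frac23$. Give Group 3 the distribution $w\delta_0+(1-w)\delta_{m/(1-w)}$. As $w$ goes from $0$ to $\frac13$, its mean accepted price goes from $m$ to at most $3\beta_3$, so it equals $s$ for some $w$.

Hence the regret per round is at least $\frac\beta3(D-\beta)-T^{-2}$. If $\Reg_T\le\beta d_0T/24$ and $T$ is large, again at least $T/2$ rounds have $D\le d_0$ in expectation. In these rounds, \eqref{eq:sens} applies to Group 3 with $G\equiv1$ and $\xi=1$, because its ratio $Y/X$ is at most $1/m\le1.55$. The two instances can be coupled to agree in all rounds except with probability $1/T$. So \eqref{eq:two} gives $\Unf_T=\Omega(T)$ on one of them.
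\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbfront}}

\subsubsection*{The base instance}

Let $f=1/100$. Set $F_2=\frac12$ on $(0,\frac12]$ and $F_2=f$ on $(\frac12,1]$. For $y\in[f,1]$, let
\[
Y(y)=\frac12-\frac f{y+1/2}\in[0.48,0.5].
\]
Let $F_1(p)$ be the largest $y\in[f,1]$ with $p(y-f)\le(1-p)Y(y)$. The ratio $Y(y)/(y-f)$ is strictly decreasing, since $Y'(y)(y-f)\le f<Y(y)$. So $F_1$ is continuous and nonincreasing, with $F_1(0)=1$ and $F_1(1)=f$. Writing $z_0(p)=1/(F_1(p)+\frac12)$, we have
\begin{equation}\label{eq:F1}
p\,(F_1(p)-f)\le(1-p)\big(\tfrac12-fz_0(p)\big),
\end{equation}
with equality on $I=(0.36,0.40]$.

On $I$, we have $F_1=f+Y(F_1)\frac{1-p}p$, and thus $F_1'\cdot(1-Y'(F_1)\frac{1-p}p)=-Y(F_1)/p^2$. These identities give
\begin{equation}\label{eq:num}
F_1\in[0.73,0.90],\qquad F_1'\in[-4,-3],\qquad z_0\in[0.714,0.814],\qquad z_0'\in[1,3]\qquad\text{on }I.
\end{equation}
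Rearranging the equality in \eqref{eq:F1} also gives
\begin{equation}\label{eq:sep}
\tfrac12z_0(p)-p=fz_0(p)\big((1-p)z_0(p)-p\big)\ge10^{-4}\qquad\text{on }I.
\end{equation}

For a policy with common mean $m$, write $\bm=1-m$ and $z=m/\bm\in[0,\infty]$. In the base instance, define
\[
D=\frac m2-r_2=\Big(\frac12-f\Big)\int_{p>1/2}p\,d\pi^2,\qquad X=r_1-\frac{\bm}2,\qquad L(\pi)=D-X+|\Phi|.
\]
Note that $L=\frac12-2R+|\Phi|$. Integrating $(1-p)F_2(p)\le1-p-\frac p2\ind\{p\le\frac12\}$ gives
\begin{equation}\label{eq:b2}
b_2\le\bm-m/2+2D.
\end{equation}

\begin{lemma}[Quadratic Cost of Mixing]\label{lem:cert}
Every policy with $U=0$ satisfies
\[
L(\pi)\ge\frac D4+\frac1{200}\int_I\min\{1,(z-z_0(p))^2\}\,d\pi^1.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:F1}, $X\le f\big(m-\int(1-p)z_0\,d\pi^1\big)\le f$. If $D\ge2f$, then $L\ge D-f\ge D/4+1/200$, as required. Otherwise $m\le\frac12+D/0.49<0.55$, so $\bm\ge0.45$ and $z\le1.23$.

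Let $H=\int(1-p)(z-z_0)^2z_0^{-1}\,d\pi^1$. We have $z_0=2z-z^2/z_0+(z-z_0)^2/z_0$ and $1/z_0=F_1+\frac12$. Hence $\int(1-p)z_0\,d\pi^1=2m-z^2(b_1+\bm/2)+H$, and
\begin{equation}\label{eq:XH}
X+fH\le\frac{fz}{\bm}\Big(mb_1+\frac{m\bm}2-\bm^2\Big).
\end{equation}
Next, $\Phi=(\bm/2+X)b_2-(m/2-D)b_1$, so $mb_1=\bm b_2+2Xb_2+2Db_1-2\Phi$. Using \eqref{eq:b2} and $b_1\le\bm$, the bracket in \eqref{eq:XH} is at most $4\bm D+2Xb_2+2|\Phi|$. Therefore
\[
(1-\kappa)X\le0.05D+0.06|\Phi|-fH,\qquad\text{where }\kappa=2fzb_2/\bm\in[0,0.025].
\]
It follows that $X\le0.1(D+|\Phi|)-fH$, so $L\ge0.9D+fH$. Finally, $(1-p)/z_0\ge0.7$ on $I$.
\end{proof}

\subsubsection*{Perturbed instances}

Partition $I$ into cells $(x,x+\Delta]$ of a common width $\Delta\le10^{-5}$. On each cell let $\psi(p)=(p-x)/\Delta$. A \emph{perturbation} is a function $g=\sum_Qc_Q\psi\ind_Q$, summed over the cells $Q$, with $0\le c_Q\le2\Delta$. By \eqref{eq:num}, $F_1+g$ is nonincreasing, and it is left-continuous. So $(F_1+g,F_2)$ is an instance, which we indicate by a subscript $g$. The quantities $L,D,z_0$ keep their base meaning, and $\|g\|=\max g$.

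\begin{lemma}\label{lem:pert}
Every perturbed instance satisfies Assumption~\ref{ass} with $\gamma=10^{-4}$. For every policy with $U=0$,
\begin{equation}\label{eq:key}
2\big(\OPT_g-R_g(\pi)\big)+S_g(\pi)\ge L(\pi)+\frac{\|g\|}4-2\int g\,d\pi^1.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $2\,\OPT_g\ge\frac12+\|g\|/4$. Take $x\in I$ with $g(x)=t:=\|g\|$, and consider $z\in[z_0(x)-2t,z_0(x)+2t]$. Then $m=z/(1+z)\in[0.41,0.46]$. Let $\pi^1$ be supported on $\{x,1\}$ and $\pi^2$ on $\{0,\frac12\}$, both with mean $m$. By the equality in \eqref{eq:F1}, in the perturbed instance
\[
r_1=\bm(\tfrac12+v),\qquad b_1=\bm(F_1(x)+t),\qquad r_2=\bm z/2,\qquad b_2=\bm(1-z/2),
\]
where $v=f(z-z_0(x))+\frac x{1-x}t\in[0.54t,0.69t]$. Thus
\[
\Phi_g/\bm^2=\tfrac12\big(1-z/z_0(x)\big)+\big[v(1-z/2)-zt/2\big].
\]
The bracket is at most $t$ in absolute value. At the two endpoints, the first term equals $\pm t/z_0(x)$, and $z_0(x)<1$. So some $z$ gives a doubly fair policy, and it has $2R_g=\frac12+\bm v\ge\frac12+t/4$.

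Now \eqref{eq:key} follows from $2R_g\le2R+\int g\,d\pi^1$ and $S_g\ge|\Phi_g|\ge|\Phi|-\int g\,d\pi^1$.

To check the assumption, let $g\ne0$ and let $\pi$ be doubly fair and within $\|g\|/16$ of $\OPT_g$. By \eqref{eq:key} and Lemma~\ref{lem:cert}, $\pi^1(I)\ge1/16$ and $D\le4L\le8\|g\|\le10^{-3}$. If $g=0$, the policy constructed above is optimal, because $L\ge0$, and it satisfies the same two bounds. These bounds give $m\ge0.36/16$, $u_1\ge0.016$, $b_1\ge0.027$ and $u_2=0.49m-D\ge0.01$. Finally, $b_2=r_2b_1/r_1\ge u_2b_1\ge10^{-4}$.
\end{proof}

\subsubsection*{Forced exploration}

Fix an algorithm with regret at most $B$ on all perturbed instances. We may assume that its unfairness is also at most $B$ on all of them, since otherwise the theorem holds. We will always choose $\Delta\ge48B/T$. Summing \eqref{eq:key} over time gives
\begin{equation}\label{eq:sum}
\E_g\sum_tL(\pi_t)+\frac{T\|g\|}4\le\frac{T\Delta}{16}+2\,\E_g\sum_t\int g\,d\pi_t^1\le5T\Delta.
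\end{equation}
For a union of cells $V$, let $\mu_t(V)=\int_V\psi\,d\pi_t^1$ and $M(V)=\sum_t\mu_t(V)$. Let $\tau(V,n)$ be the first time that this running sum reaches $n$, or $T$ if it never does. Suppose that $g$ and $g'$ differ by $\pm\xi\psi\ind_V$. Demand on $I$ lies in $[0.73,0.91]$, so \eqref{eq:kl} shows that the laws of the policies up to time $\tau(V,n)$ satisfy
\begin{equation}\label{eq:tv}
\TV\le2\xi\sqrt n.
\end{equation}

\begin{lemma}\label{lem:needle}
Let $\|g\|\le\Delta/32$, let $Q$ be a cell, and put $g'=g+\Delta\psi\ind_Q$ and $n_*=(128\Delta)^{-2}$. Then $\E_{g'}M(Q)\ge T/16$ and $\E_g\min\{M(Q),n_*\}\ge n_*/64$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:sum} to $g'$ gives $T\Delta/4\le T\Delta/8+2\Delta\,\E_{g'}M(Q)$. This is the first claim. Since $M(Q)\le T$ and $n_*\le T/32$, it implies $\Pr_{g'}[M(Q)\ge n_*]\ge1/32$. This event is determined by time $\tau(Q,n_*)$. By \eqref{eq:tv}, its probability under $g$ is at least $1/32-2\Delta\sqrt{n_*}=1/64$.
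\end{proof}

\subsubsection*{Exploration causes unfairness}

Fix $h\le10^{-5}$. A \emph{window} is an interval of cells with length at most $h$. Round $t$ is \emph{aligned} with a window $V$ if $D(\pi_t)\le h$ and $|z(\pi_t)-z_0(p)|\le h$ for some $p\in V$. Define
\[
M^{\rm out}(V)=\sum_{t\text{ not aligned with }V}\mu_t(V),\qquad A_g(V)=\E_g\sum_{t\text{ aligned with }V}S_g(\pi_t).
\]
Take any family of disjoint windows. By Lemma~\ref{lem:cert}, those not aligned with round $t$ have total $\pi_t^1$-mass at most $200L(\pi_t)/h^2$. So \eqref{eq:sum} gives
\begin{equation}\label{eq:out}
\E_g\sum_VM^{\rm out}(V)\le1000\,T\Delta/h^2.
\end{equation}

\begin{lemma}\label{lem:window}
Let the perturbations $g,g'$ differ by $\pm\xi\psi\ind_V$ for a window $V$. With $c_1=5\cdot10^{-5}$, for every $n>0$,
\[
A_g(V)+A_{g'}(V)\ge c_1\xi\Big(\E_g\min\{M(V),n\}-\E_gM^{\rm out}(V)-2\xi n^{3/2}\Big).
\]
\end{lemma}

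\begin{proof}
In an aligned round, $z\le1$ and $\bm\ge\frac12$. By \eqref{eq:b2},
\[
s_2\ge\frac{m/2-D}{\bm+D}\ge\frac z2-3D.
\]
For every $p\in V$, \eqref{eq:num} gives $z\ge z_0(p)-4h$. Then \eqref{eq:sep} gives $s_2-p\ge10^{-4}-5h\ge c_1$. The value $s_2$ does not depend on the perturbation, and $S_g\ge|\int(p-s_2)(F_1+g)\,d\pi^1|$. By the triangle inequality,
\[
S_g(\pi_t)+S_{g'}(\pi_t)\ge\xi\int_V(s_2-p)\psi\,d\pi_t^1\ge c_1\xi\mu_t(V).
\]
Let $Z$ be the sum of $\mu_t(V)$ over the aligned rounds $t\le\tau(V,n)$, capped at $n$. Then $Z\ge\min\{M(V),n\}-M^{\rm out}(V)$. Apply \eqref{eq:two} and \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbfront}]
Let $B'$ be the algorithm's worst unfairness over the class in the theorem. We bound $B'$ below by each of the two terms.

\emph{The term $\sqrt T$.} Take $h=10^{-5}$ and a constant cell width $\Delta\le h^2/64000$ that divides $|I|$. The requirement $\Delta\ge48B/T$ holds when $c$ is small. Let $V$ be one cell, and put $g=\Delta\psi\ind_V$, $\xi=1/(128\sqrt T)$, $g'=g+\xi\psi\ind_V$ and $n=T$. For large $T$, $g'$ is a perturbation. Lemma~\ref{lem:needle} gives $\E_gM(V)\ge T/16$, and \eqref{eq:out} gives $\E_gM^{\rm out}(V)\le T/64$. By Lemma~\ref{lem:window},
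\[
2B'\ge c_1\xi\Big(\frac T{16}-\frac T{64}-\frac T{64}\Big)=\Omega(\sqrt T).
\]

\emph{The term $T^{9/4}B^{-5/2}$.} This exceeds $\sqrt T$ only if $B<T^{7/10}$, which we now assume. Let $C$ be a large absolute constant, and set
\[
\Delta_1=\frac{48B}T,\qquad K=\Big\lfloor\frac{|I|}{4C\sqrt T\Delta_1^2}\Big\rfloor,\qquad h=\frac{|I|}K,\qquad k=\Big\lfloor\frac h{\Delta_1}\Big\rfloor,\qquad\Delta=\frac hk.
\]
For large $T$, we have $\Delta\in[\Delta_1,2\Delta_1]$ and $C\sqrt T\Delta^2\le h=O(T^{-1/10})$. Also $k=\Theta(\sqrt T\Delta)$, so $k\ge64$. Split $I$ into $K$ windows of $k$ cells each. Put
\[
n=kn_*,\qquad N=Kn=\frac{|I|}{128^2\Delta^3},\qquad\xi=\frac1{512\sqrt n}=\frac\Delta{4\sqrt k}\le\frac\Delta{32}.
\]
For $\theta\in\{0,1\}^K$, let $g_\theta=\xi\sum_V\theta_V\psi\ind_V$. Under each $g_\theta$, the three terms of Lemma~\ref{lem:window}, summed over the windows, are bounded as follows.
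\begin{itemize}
\item Lemma~\ref{lem:needle}, applied to every cell, gives $\sum_V\E\min\{M(V),n\}\ge N/64$.
\item By \eqref{eq:out}, $\sum_V\E M^{\rm out}(V)\le1000/(C^2\Delta^3)\le N/256$ when $C$ is large.
\item $K\cdot2\xi n^{3/2}=N/256$.
\end{itemize}
Let $\theta^V$ be $\theta$ with coordinate $V$ flipped. We obtain
\[
\sum_V\big(A_{g_\theta}(V)+A_{g_{\theta^V}}(V)\big)\ge c_1\xi N/128.
\]
The average of the left side over $\theta$ is twice the average of $\sum_VA_{g_\theta}(V)$. Since $z_0'\ge1$ on $I$, a round is aligned with at most three windows, so $\sum_VA_{g_\theta}(V)\le3B'$. Therefore
\[
6B'\ge\frac{c_1\xi N}{128}=\Omega\big(\Delta^{-2}k^{-1/2}\big)=\Omega\big(T^{-1/4}\Delta^{-5/2}\big)=\Omega\big(T^{9/4}B^{-5/2}\big).\qedhere
\]
\end{proof}

\end{document}
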